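# A SHORT PROOF FOR THE EXTENSIVE 1-MEDIAN PROBLEM WITH RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extensive 1-median problem with radius asks for a ball in a network that minimizes a non-negative linear combination of its radius and its weighted distances to the vertices. Edge lengths and vertex weights are arbitrary positive numbers. Nhan, Hung and Nguyen stated that the problem is solvable in linear time on trees and in $O(|E||V|^3)$ time on connected graphs. We prove the tree theorem in two steps: one weighted selection gives a path containing an optimal center, and one pruning rule solves the problem on that path. The only outside result needed is linear time median selection. The same pruning rule improves the bound for connected graphs to $O(|E||V|^2)$.

**Keywords:** extensive facility, median problem, tree, prune and search.

**Mathematics Subject Classification:** 90B10, 90C35.

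## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

The median and the center are the two basic models of location theory, and each has a simple solution on trees. Goldman [3] found a median by following the majority of the weight. Handler [4] found the unweighted center by first passing to a vertex farthest from an arbitrary root. Between these models lies the $k$-centrum of Slater [10], which minimizes the sum of the $k$ largest distances. Algorithms for it were given by Tamir [11] and Kalcsics *et al.* [5].

Nhan, Hung and Nguyen [7] studied the location of a ball whose radius has a price. Eliminating the radius by the identity of Ogryczak and Tamir [8] leads to the conditional median of Ogryczak and Zawadzki [9]. For unit weights and an integer price ratio this is the $k$-centrum, and we claim no new bounds in that case.

The only earlier proof we know of the linear bound on trees with arbitrary weights is that of [7, Theorem 3.5]. It establishes an optimality criterion for fixed radius, a nestedness property, and the convexity of the optimal value as a function of the radius. It then follows the optimal center as the radius grows. Our proof needs none of these steps. It also avoids the sorting implicit in the last one (Remark 3.4).

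Our reduction to a path combines the ideas of Goldman and Handler. The pruning follows the method of Megiddo [6]. The statement of Lemma 2.1 is not new: it is a special case of Zemel's results [13], and concerns the dual of a transportation problem with three destinations (compare Tokuyama and Nakano [12]). We prove it directly, without multidimensional search.

### 1.2. PROBLEM SETTING

Let $G=(V,E)$ be a connected graph with at least one edge, edge lengths $\ell_e>0$ and vertex weights $w_v>0$. Write $A(G)$ for the set of its points, including interior points of edges, and $d$ for the shortest path distance. Put $a^+:=\max\{a,0\}$, $w(S):=\sum_{v\in S}w_v$ (likewise for other vectors), and $W:=w(V)$.

The ball $B(x,r)$ is at distance $(d(v,x)-r)^+$ from a vertex $v$. Given $\alpha,\beta\ge0$, the *extensive 1-median problem with radius* is to minimize
$$\alpha r+\beta\sum_{v\in V}w_v\,(d(v,x)-r)^+$$
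over $x\in A(G)$ and $r\ge0$. Our algorithms are deterministic, and arithmetic operations and comparisons have unit cost.

If $\beta=0$, any ball of radius zero is optimal. If $\alpha=0$, any ball of radius $\sum_e\ell_e$ is optimal. Otherwise we put $k:=\alpha/\beta$ and minimize
$$F(x,r):=kr+\sum_{v\in V}w_v\,(d(v,x)-r)^+ .$$
This formula makes sense for every real $r$, and $a^+\ge a$ gives
$$F(x,r)\ge F(x,0)+(k-W)r.$$
Thus radius zero is optimal at every center when $k\ge W$. Since $F(x,0)$ does not depend on $k$, an instance with $k>W$ is solved by taking an optimal center for $k=W$ with radius zero. From now on, therefore, $0<k\le W$. The same inequality then yields
$$F(x,r^+)\le F(x,r)\qquad\text{for all } r\in\mathbb R. \tag{1.1}$$

By [2], a list of numbers can be split at its median in linear time. This gives an upper and a lower half whose sizes differ by at most one, with ties distributed as needed. We recall the standard weighted version (see [1]).

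**Lemma 1.1** (Weighted selection). *Let $M$ be a finite set with numbers $a_v$ and weights $w_v>0$, and let $0\le\kappa\le w(M)$. In linear time one can find $\rho\in\mathbb R$ and $y_v\in[0,w_v]$ such that*
$$y(M)=\kappa,\qquad y_v=w_v\ \text{ if } a_v>\rho,\qquad y_v=0\ \text{ if } a_v<\rho .$$

*Proof.* If $M$ is empty, take any $\rho$. If $M=\{v\}$, take $\rho=a_v$ and $y_v=\kappa$. Otherwise split $M$ at the median of the $a_v$. If the upper half weighs at least $\kappa$, put $y=0$ on the lower half and recurse on the upper half. If not, put $y=w$ on the upper half, subtract its weight from $\kappa$, and recurse on the lower half. The final $\rho$ is a value from the retained half, so the conditions also hold on the other half. The costs form a geometric series. □

Section 2 proves the pruning lemma and applies it to general graphs. Section 3 reduces a tree to a single path.

## 2. ON GENERAL GRAPHS

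On suitable paths, each summand of $F$ is a maximum of three affine functions. We therefore consider functions on $\mathbb R^3$ of the form
$$\Phi(z)=\sum_{i=1}^3b_iz_i+\sum_{v\in N}w_v\max_{i\in I_v}\,(c_{vi}-z_i),\qquad b_1+b_2+b_3=w(N), \tag{2.1}$$
where $N$ is finite, $w_v>0$ and $\emptyset\ne I_v\subseteq\{1,2,3\}$. Adding the same constant to all three coordinates does not change $\Phi$.

**Lemma 2.1** (Pruning). *If $\Phi$ has a minimizer, then one can be found in time linear in $|N|$.*

*Proof.* A term with $I_v=\{i\}$ can be removed by subtracting $w_v$ from $b_i$. This keeps the form (2.1) and changes $\Phi$ by a constant. Let $n$ terms remain. If $n\le3$, we have a linear program of bounded size, which takes constant time. For $n\ge4$ we show how, in $O(n)$ time, either to find a minimizer or to delete at least $n/9$ indices from the sets $I_v$ without changing the set of minimizers. Such a round multiplies $\sum_v|I_v|\le 3n$ by at most $26/27$, so repeating it takes linear time in total.

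Some pair of indices, say $\{1,2\}$, lies in at least $n/3$ of the sets $I_v$, and hence in at least two. Split the corresponding terms at the median $\tau$ of the numbers $c_{v1}-c_{v2}$ into an upper half $U_1$ and a lower half $U_2$. Each half has at least $n/9$ members. Moreover,
$$\begin{aligned}
&\text{if } z_1-z_2\le\tau,\ \text{ index 2 is redundant in the terms of } U_1;\\
&\text{if } z_1-z_2\ge\tau,\ \text{ index 1 is redundant in the terms of } U_2.
\end{aligned}\tag{2.2}$$

To decide which of these two deletions is safe, let $\Phi_0$ be the function obtained by making both. Then $\Phi_0\le\Phi$, with equality when $z_1-z_2=\tau$. Each term of $\Phi_0$ has exactly one index $j(v)$ in $\{1,2\}$. Put
$$M:=\{v:3\in I_v\},\qquad m_v(z):=c_{v,j(v)}-z_{j(v)},\qquad q_v(z):=c_{v3}-z_3-m_v(z)\quad(v\in M).$$
Then
$$\Phi_0(z)=\sum_i b_iz_i+\sum_{v}w_v\,m_v(z)+\sum_{v\in M}w_v\,q_v(z)^+. \tag{2.3}$$
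In particular, with $a_v:=q_v(\tau,0,0)$,
$$\Phi(\tau,0,s)=\text{const}+b_3s+\sum_{v\in M}w_v(a_v-s)^+ .$$
This is bounded below in $s$, so $0\le b_3\le w(M)$. Apply Lemma 1.1 with $\kappa=b_3$ to obtain $\rho$ and $y$, and put $z^0:=(\tau,0,\rho)$.

Replacing each $w_vq_v^+$ in (2.3) by $y_vq_v$ gives an affine function $\psi\le\Phi_0$. Equality holds at $z^0$, because $y_v(a_v-\rho)=w_v(a_v-\rho)^+$. The coefficient of $z_3$ in $\psi$ is $b_3-y(M)=0$, and the three coefficients sum to zero by (2.1). Hence
$$\psi(z)=\Phi(z^0)+\lambda\,(z_1-z_2-\tau),$$
where $\lambda$ is computed in $O(n)$ time.

If $\lambda=0$, then $z^0$ minimizes $\Phi$. If $\lambda>0$, let $\Phi'$ be obtained by making only the deletion in $U_1$. By (2.2), $\Phi'=\Phi$ on the half-space $z_1-z_2\le\tau$, which contains $z^0$. Outside this half-space,
$$\Phi\ge\Phi'\ge\Phi_0\ge\psi>\Phi(z^0).$$
So $\Phi$ and $\Phi'$ have the same minimizers. If $\lambda<0$, the same argument applies to the deletion in $U_2$ and the opposite half-space. □

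Consider a path in $A(G)$ with points $x_t$, $0\le t\le L$, parametrized by length. We call it *gated* if every vertex $v$ has numbers $h_v\ge0$ and $t_v\in[0,L]$ such that
$$d(v,x_t)=h_v+|t-t_v|\qquad(0\le t\le L).$$

**Corollary 2.2.** *Given a gated path and its numbers $h_v,t_v$, a best ball with center on that path can be found in $O(|V|)$ time.*

*Proof.* For $(t,r)\in\mathbb R^2$ let
$$H(t,r):=kr+\sum_{v\in V}w_v\,(h_v+|t-t_v|-r)^+ .$$
On $[0,L]\times[0,\infty)$ we have $H(t,r)=F(x_t,r)\ge kr$, so $H$ attains a minimum there. Moving any real $t$ to the nearest point of $[0,L]$ does not increase $H$. By (1.1), neither does replacing $r$ by $r^+$ afterwards. Thus $H$ has a minimizer on $\mathbb R^2$, and it suffices to find one.

In (2.1) take $N=V$, $I_v=\{1,2,3\}$ and
$$b=\left(\tfrac k2,\ \tfrac k2,\ W-k\right),\qquad (c_{v1},c_{v2},c_{v3})=(h_v+t_v,\ h_v-t_v,\ 0).$$
Then $\Phi(z)=H(t,r)$ for $t=(z_1-z_2)/2$ and $r=(z_1+z_2)/2-z_3$. Every pair $(t,r)$ arises in this way, so Lemma 2.1 applies. □

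For a general graph, compute all distances between vertices in $O(|V|^3)$ time by the Floyd–Warshall algorithm. Along an edge $e=(u,u')$, the distance to a vertex $v$ is
$$\min\{d(v,u)+t,\ d(v,u')+\ell_e-t\},$$
which has at most one breakpoint. Sorting these breakpoints cuts $e$ into at most $|V|+1$ pieces. On a piece, every distance has constant slope $1$ or $-1$. The piece is therefore gated, with $t_v$ at the end nearer to $v$. We apply Corollary 2.2 to all $O(|E||V|)$ pieces and keep the best ball. Since $|E|\ge|V|-1$, this proves the following strengthening of [7, Theorem 2.2].

**Theorem 2.3.** *For positive lengths and weights and $\alpha,\beta\ge0$, an extensive 1-median with radius of a connected graph can be computed in $O(|E||V|^2)$ time.*

## 3. ON TREE GRAPHS

Root the tree $T=(V,E)$ at any vertex $o$, and let $V_u$ consist of $u$ and its descendants. Apply Lemma 1.1 with $a_v=d(o,v)$ and $\kappa=k$. The resulting vector $y$ selects the $k$ units of weight farthest from the root, and $\rho$ is the threshold distance.

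Consider the vertices $u$ with
$$y(V_u)>k/2. \tag{3.1}$$
They include the root, and the parent of any such vertex is again one. No two siblings satisfy (3.1), since $y(V)=k$. These vertices therefore form a path $P$ starting at $o$, possibly a single vertex.

**Proposition 3.1** (Path property). *For every $x\in A(T)$ and $r\ge0$ there are a point $p$ of $P$ and a radius $r'\ge0$ with $F(p,r')\le F(x,r)$.*

*Proof.* We may assume that $x$ is not on $P$. Let $p$ be the vertex of $P$ nearest to $x$, and put $\delta:=d(p,x)$. The path from $p$ to $x$ starts along the edge to a child $u$ of $p$ that is not on $P$. For $S:=V_u$ we thus have
$$y(S)\le k/2\le y(V\setminus S).$$
Split the objective at $p$ as $F(p,s)=f(s)+g(s)$, where
$$f(s):=\frac{ks}2+\sum_{v\in S}w_v(d(v,p)-s)^+,\qquad g(s):=\frac{ks}2+\sum_{v\notin S}w_v(d(v,p)-s)^+ .$$
We have $d(v,x)\ge d(v,p)-\delta$ for $v\in S$, and $d(v,x)=d(v,p)+\delta$ for $v\notin S$. Therefore
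$$F(x,r)\ge f(r+\delta)+g(r-\delta). \tag{3.2}$$

Put $\sigma:=\rho-d(o,p)$. A vertex $v\in S$ with $d(v,p)>\sigma$ has $d(o,v)>\rho$, and so $w_v=y_v$. These vertices weigh at most $y(S)\le k/2$ in total. Hence $f$ is nondecreasing on $[\sigma,\infty)$.

A vertex $v\notin S$ with $y_v>0$ has $d(o,v)\ge\rho$, and so $d(v,p)\ge\sigma$. These vertices weigh at least $y(V\setminus S)\ge k/2$ in total. Hence $g$ is nonincreasing on $(-\infty,\sigma]$.

Let $s$ be the point of $[r-\delta,r+\delta]$ nearest to $\sigma$. Either $s=r+\delta$ or $\sigma\le s<r+\delta$, so $f(s)\le f(r+\delta)$. Likewise $g(s)\le g(r-\delta)$. Now (1.1) and (3.2) give
$$F(p,s^+)\le F(p,s)\le F(x,r).\qquad\square$$

The path $P$ is gated: $t_v$ is the distance from $o$ to the vertex of $P$ nearest to $v$, and $h_v=d(o,v)-t_v$. This leads to the following algorithm.

---

**Algorithm 1.** An optimal ball on a tree.

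**Input:** A tree $T$ with positive lengths and weights, and $0<k\le W$.

1. Choose a root $o$, and compute $y$ by Lemma 1.1 with $a_v=d(o,v)$ and $\kappa=k$.
2. Compute the sums $y(V_u)$, the path $P$ given by (3.1), and the numbers $t_v,h_v$.
3. Find a best ball with center on $P$ by Corollary 2.2.

**Output:** The ball found in Step 3.

---

By Proposition 3.1, the output is optimal on the whole tree. Steps 1 and 2 consist of one weighted selection and a constant number of traversals of $T$. Step 3 is linear by Corollary 2.2. Together with the reduction to $0<k\le W$ in Section 1.2, this proves the main theorem.

**Theorem 3.2.** *For positive lengths and weights and $\alpha,\beta\ge0$, an extensive 1-median with radius of a tree can be computed in $O(|V|)$ time.*

**Example 3.3.** Let the edges $(v_1,v_2)$, $(v_2,v_3)$, $(v_2,v_4)$, $(v_4,v_5)$, $(v_4,v_6)$ have lengths $2,3,4,2,3$. Take unit weights, $k=3$ and root $v_1$. Then $y$ selects $v_4,v_5,v_6$, so $P=(v_1,v_2,v_4)$. The pairs $(t_v,h_v)$ for $v_1,\dots,v_6$ are
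$$(0,0),\ (2,0),\ (2,3),\ (6,0),\ (6,2),\ (6,3).$$
Step 3 returns $t=r=4$, the ball of radius $4$ about the midpoint of $(v_2,v_4)$, with value $14$. As a check, replace the weights of $v_1,\dots,v_6$ by $\frac12,0,1,0,\frac12,1$ and use $a^+\ge a$. This shows that every ball has value at least $d(v_3,v_6)+\frac12d(v_1,v_5)=14$.

**Remark 3.4.** Growing the radius from one breakpoint to the next, as in the proof of Proposition 3.4 and in Example 3.6 of [7], does not by itself give a linear bound. Take a star with $n$ leaves, unit weights, distinct edge lengths and $k=2$. The center stays at the hub, and the successive radii are the $n-2$ smallest lengths in increasing order. There are only linearly many steps, but producing this list takes $\Omega(n\log n)$ comparisons in the worst case. Algorithm 1 never forms such a list.

## 4. CONCLUSIONS

On a tree, an optimal center lies on the path that follows the majority of the $k$ units of weight farthest from any root. On that path, repeated median splitting finds the center and the radius together in linear time. Applied to pieces of edges, the same procedure solves the problem on connected graphs in $O(|E||V|^2)$ time. It treats the pieces of an edge independently, so sharing work between them is a natural way to seek a better bound.

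## REFERENCES

[1] E. Balas, E. Zemel, *An algorithm for large zero-one knapsack problems*, Oper. Res. **28** (1980), 1130–1154.

[2] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, *Time bounds for selection*, J. Comput. System Sci. **7** (1973), 448–461.

[3] A.J. Goldman, *Optimal center location in simple networks*, Transp. Sci. **5** (1971), 212–221.

[4] G.Y. Handler, *Minimax location of a facility in an undirected tree graph*, Transp. Sci. **7** (1973), 287–293.

[5] J. Kalcsics, S. Nickel, J. Puerto, A. Tamir, *Algorithmic results for ordered median problems*, Oper. Res. Lett. **30** (2002), 149–158.

[6] N. Megiddo, *Linear programming in linear time when the dimension is fixed*, J. ACM **31** (1984), 114–127.

[7] T.H.N. Nhan, N.T. Hung, K.T. Nguyen, *The extensive 1-median problem with radius on networks*, Opuscula Math. **44** (2024), no. 1, 135–149.

[8] W. Ogryczak, A. Tamir, *Minimizing the sum of the k largest functions in linear time*, Inform. Process. Lett. **85** (2003), 117–122.

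[9] W. Ogryczak, M. Zawadzki, *Conditional median: a parametric solution concept for location problems*, Ann. Oper. Res. **110** (2002), 167–181.

[10] P.J. Slater, *Centers to centroids in graphs*, J. Graph Theory **2** (1978), 209–222.

[11] A. Tamir, *The k-centrum multi-facility location problem*, Discrete Appl. Math. **109** (2001), 293–307.

[12] T. Tokuyama, J. Nakano, *Efficient algorithms for the Hitchcock transportation problem*, SIAM J. Comput. **24** (1995), 563–578.

[13] E. Zemel, *An O(n) algorithm for the linear multiple choice knapsack problem and related problems*, Inform. Process. Lett. **18** (1984), 123–128.
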